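# Redundancy Versus Running Digital Sum in Block-Decodable Codes for Parallel Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of adversarially chosen messages is to be sent, without look-ahead, as words in $\{-1,1\}^n$. Each word must determine its message, and the sum of the words sent so far must stay in $[-k,k]^n$. Bucić, Ornik, and Topcu studied this problem as an instance of resilient system design and asked how short the words can be. We answer this question, up to a lower-order term, for all $k\ge2$ simultaneously. The least redundancy is $R+O(\log(2+R))$ bits per word, where $R=n(1-C_k)+\log_2(1+n/\log_2k)$, $C_k$ is a single-letter capacity, and the implied constant is absolute. For $k\ge n^3$ the error is $O(1)$. We also show that, for every integer $r$ with $1\le 2^r-1\le n$, the smallest $k$ attainable with $r$ redundant bits is $2^{n/(2^r-1)}$, up to a factor polynomial in $n$. The lower bounds hold for every assignment of words to messages. The bound $2^{n/(2^r-1)}$ is attained by cosets of a simplex code together with a greedy policy.

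## I. Introduction

A controller often has to keep a running sum bounded while someone else restricts the terms that it may add:

(a) *Resilient control.* After a loss of authority over some actuators, the inputs of a driftless system fall into classes, and an adversary decides which class is available [1].

(b) *Parallel transmission.* A user picks a message, and the transmitter picks one of its codewords to send over $n$ lines. The running digital sum (RDS) of every line should remain small [1], [2].

(c) *Balancing games.* One player offers a vector, and the other chooses its sign so as to keep the total near the origin [3], [4].

Bucić, Ornik, and Topcu [1] asked when the inputs can be divided into $m$ classes so that safety can be maintained. They proved that this requires a set $\hat S$ of safe states with minimal degree at least $m$ in the transition graph, and that degree $m\ln(m|\hat S|)$ suffices. In setting (b), they sought the shortest word length $n$ for $m$ messages and RDS bound $k$, and obtained $n\le(2+o(1))\log_2m$ for $k\ge2$.

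These degree conditions leave two issues open. They differ by a factor that grows with the dimension, and they do not reveal whether this factor is a real cost. Moreover, the sufficient condition never applies when a message has, on average, far fewer than $n$ codewords. We resolve both issues for setting (b).

Our first main result (Theorem 4) states that, for all $n\ge1$ and $k\ge2$, the least redundancy $n-\log_2m$ is
$$R+O(\log(2+R)),\qquad R=n(1-C_k)+\log_2\Big(1+\frac{n}{\log_2k}\Big).$$
Here $C_k$ is defined in (2) below, and $1-C_k\sim\pi^2/(8k^2\ln2)$. The first term of $R$ is the cost of having enough safe moves. The second is the cost of using one partition at all states. The two costs add, including in the range $k\asymp\sqrt{n/\log n}$ where they are comparable.

Our second main result (Theorem 5) concerns few redundant bits. With $r$ bits, where $1\le2^r-1\le n$, the best RDS bound is $2^{n/(2^r-1)}$ up to a factor polynomial in $n$. Thus each additional bit roughly takes a square root of the bound. Using the same bits to invert $r$ separate blocks gives only $2^{n/r}$.

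The closest earlier work lies in constrained coding and in balancing games. For a fixed constraint on many parallel tracks, Halevy and Roth [5] showed that block-decodable codes approach capacity, and Tal, Etzion, and Roth [6] gave efficient sliding-block versions. Section III adapts their use of typical edges to a constraint that varies with $n$ and to tracks that all start at zero. Balancing with logarithmically many extra bits goes back to Knuth [7], and was developed for optical data links by Alon, Bergmann, Coppersmith, and Odlyzko [8]. The main lower bound of [8] concerns a fixed list of masks that balances each single word, while ours concern arbitrary partitions and sums over time. The case $r=1$ is a game covered by a theorem of Bárány [4]. Its value has order $2^n$, and Bárány and Lim [9] recently found the exact value of its one-sided version. We credit individual techniques where they are used.

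Section II states the problems. Section III derives a necessary and a sufficient condition from entropy. Section IV proves two further necessary conditions, which account for the second term of $R$. Section V gives the encoding algorithm. Section VI combines these results, and Section VII illustrates them.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\log=\log_2$, and $z_+=\max(z,0)$. Entropy $H$ is measured in bits. The safe set is $S_k=\{x\in\mathbb Z^n:\|x\|_\infty\le k\}$. All implied constants are absolute, as are the positive constants $c,c_0,c_1$. The value of $c$ may change between occurrences.

## II. Problem Statement

Consider the system
$$x(t+1)=x(t)+u(t),\qquad x(0)=0,\qquad u(t)\in\mathcal U=\{-1,1\}^n. \tag{1}$$
A partition $\{U(1),\dots,U(m)\}$ of $\mathcal U$ is fixed in advance. At time $t$ an adversary announces $d(t)\in[m]$. A policy then selects $u(t)\in U(d(t))$ as a function of $d(0),\dots,d(t)$. The partition and the policy form an *$(n,m,k)$-code* if $x(t)\in S_k$ for all $t$ and all message sequences. Existence of such a code is the free partition control problem of [1] for (1). Merging elements of the partition turns a code into one with fewer messages.

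*Minimal redundancy problem (MRP):* Given $n$ and $k$, find $\rho(n,k)=n-\log m^*$, where $m^*$ is the largest $m$ for which an $(n,m,k)$-code exists.

*Minimal sum problem (MSP):* Given $n$ and an integer $r\in[n]$, find the least $k$, denoted by $\kappa(n,r)$, for which an $(n,2^{n-r},k)$-code exists.

A nonempty set $\hat S\subseteq\mathbb Z^n$ is *invariant* for a partition if, for all $x\in\hat S$ and $d\in[m]$, some $u\in U(d)$ satisfies $x+u\in\hat S$. Let $G_{\hat S}$ be the graph on $\hat S$ in which $x,x'$ are adjacent when $x'-x\in\mathcal U$. We use two facts from [1, Theorems 1 and 2].

**(F1)** A partition belongs to an $(n,m,k)$-code if and only if it has an invariant set with $0\in\hat S\subseteq S_k$.

**(F2)** If $m\ge2$, $0\in\hat S\subseteq S_k$, and $G_{\hat S}$ has minimal degree at least $m\ln(m|\hat S|)$, then an $(n,m,k)$-code exists.

**Example 1 (Polarity bits).** Split the coordinates into $r$ nearly equal blocks. Let two words carry the same message if they agree up to sign on every block. For each pair $\pm v$ of patterns on a block, alternate between $v$ and $-v$. This policy keeps the RDS at most $2^{\lceil n/r\rceil-1}$, and by [4] no policy for this partition is better by more than a constant factor. For $r=1$ the partition is forced, since every element must contain $0$ in its convex hull. We will see that for $r=2$ it is already far from optimal. $\square$

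## III. Conditions from Entropy

Each coordinate of $x(t)$ walks on the path with vertices $-k,\dots,k$. An edge $e$ of this path has an even endpoint $e_0$ and an odd endpoint $e_1$. For a distribution $p$ on the edges, let $\mu(x)$ be the total probability of the edges at $x$. Thus $\mu$ sums to $1$ on each parity class. For $i\in\{0,1\}$, put
$$I_i(e)=\log\frac{\mu(e_i)}{p(e)},\qquad H_i(p)=\mathbb E\,I_i=H(e\mid e_i).$$
The functions $H_i$ are continuous and concave. Define
$$C_k=\max_p\min\{H_0(p),H_1(p)\},\qquad\gamma_k=1-C_k. \tag{2}$$
The minimum appears because all coordinates have the same parity at any given time. We first compare $C_k$ with the classical capacity $\log(2\cos\frac{\pi}{2k+2})$ of a single line [10].

**Proposition 1.** *We have $\gamma_k=\Theta(k^{-2})$ and $\gamma_k\ln2=\pi^2/(8k^2)+O(k^{-3})$.*

*Proof.* Let $\theta=\pi/(2k+2)$. The largest adjacency eigenvalue of the path is $2\cos\theta$, so Jensen's inequality gives
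$$\tfrac12(H_0+H_1)\le\log\sum_e\sqrt{\mu(e_0)\mu(e_1)}\le\log(2\cos\theta).$$
Hence $\gamma_k\ge-\log\cos\theta$.

Now take $\varphi(x)=\sqrt{2/(k+1)}\cos\theta x$ and $p(e)=\varphi(e_0)\varphi(e_1)/(2\cos\theta)$. Then $\mu=\varphi^2$, and both inequalities are equalities. The quantity $H_0-H_1=H(e_1)-H(e_0)$ is twice the difference of two averages of $\cos^2z\log\cos^2z$, each over $k+1$ equally spaced points of a period. We have
$$\ln\cos^2z=-2\ln2-2\sum_{j\ge1}\frac{(-1)^j\cos2jz}{j}.$$
So for $j\ge2$ the coefficient of $\cos2jz$ in $\cos^2z\ln\cos^2z$ is $(-1)^j/(j^3-j)$. Only multiples of $k+1$ survive averaging, and therefore $H_0-H_1=O(k^{-3})$. Thus $\gamma_k\le-\log\cos\theta+O(k^{-3})$, and both claims follow. $\blacksquare$

**Proposition 2.** *For all $n,k\ge1$, $\rho(n,k)\ge n\gamma_k$.*

*Proof.* Feed a code independent uniform messages. The message $d(t)$ is independent of $x(t)$ and determined by $u(t)$, so
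$$\log m\le H(u(t)\mid x(t))\le\sum_jH(u_j(t)\mid x_j(t)).$$
Average the law of the edge crossed by coordinate $j$ at time $t$ over $j\in[n]$ and over the times $t<2T$ with $t\equiv i\pmod2$. Call the result $p_i$. By concavity, $\log m\le nH_i(p_i)$ for $i=0,1$. An edge of a path is crossed alternately from its two ends, so $\|p_0-p_1\|_\infty\le1/T$. Letting $T\to\infty$ gives $\log m\le nC_k$. $\blacksquare$

The corresponding sufficient condition must be uniform in $k$, which requires some care with the error term.

**Proposition 3.** *For all $n\ge1$ and $k\ge2$,*
$$\rho(n,k)\le n\gamma_k+\log(n\log k)+O(\log(2+n\gamma_k)).$$

*Proof.* Let $p$ attain (2). On its support, $\partial H_i/\partial p(e)=I_i(e)$. No perturbation of $p$ increases both $H_0$ and $H_1$. Hence, for some $\alpha\in[0,1]$, the function $\alpha I_0+(1-\alpha)I_1$ is constant on the support. With $Y=I_0-I_1-\mathbb E(I_0-I_1)$, this means that
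$$I_0=H_0+(1-\alpha)Y,\qquad I_1=H_1-\alpha Y. \tag{3}$$

Let $g(z)=z^22^{|z|/2}$. If $I$ is the self-information of a two-point distribution $(q,1-q)$, then $\mathbb Eg(I-1)\le c(1-\mathbb EI)$. Indeed, the left side is bounded on $[0,1]$ and is $O((q-1/2)^2)$, while $1-\mathbb EI\ge2(q-1/2)^2$. Conditioning on $e_i$ yields $\mathbb Eg(I_i-1)\le c\gamma_k$. Since $g$ is even and convex, $\mathbb Eg(Y/4)\le c\gamma_k$.

Set $L=16\log(2+n\gamma_k)$ and $V=n\mathbb EY^2$. The last bound, after splitting at $|Y|=L$, gives
$$V=O(n\gamma_k),\qquad n\mathbb E|Y|^3\le LV+O(1).$$
Let $\Sigma$ be the sum of $n$ independent copies of $Y$. For a sufficiently large $c_1$,
$$\Pr(|\Sigma|\le c_1L)\ge c/\sqrt{2+n\gamma_k}. \tag{4}$$
If $V\le(c_1L)^2/2$, this follows from Chebyshev's inequality. Otherwise the normal approximation to this probability is at least $c_1L/(4\sqrt V)$, and the Berry–Esseen theorem bounds its error by $O(L/\sqrt V)$.

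Now $n$ independent edges with law $p$ form an edge of $G_{S_k}$ that joins an all-even point to an all-odd point. Call this edge *typical* if $|\Sigma|\le c_1L$. By (3), a typical edge has probability at most $2^{-nC_k+c_1L}\prod_j\mu(x_j)$, where $x$ is either endpoint.

Let $D$ be the largest minimal degree of a subgraph formed by typical edges. The vertices can be deleted one at a time so that each deletion removes at most $D$ typical edges. Hence the probability in (4) is at most $2D\cdot2^{-nC_k+c_1L}$. It follows that $D\ge1$ and $\log D\ge nC_k-O(L)$.

It remains to include the initial state. Let $X$ be the vertex set of a subgraph attaining $D$. Let $\hat S$ consist of all $x'$ for which some $x\in X$ satisfies $|x'_j|\le|x_j|$ and $x'_j\equiv x_j\pmod2$ for every $j$. Since $X$ contains an all-even point, $0\in\hat S$. Given such $x$ and $x'$, define a bijection $u\mapsto u'$ of $\mathcal U$ by negating the coordinates in which $x'_j=-x_j$. If $x+u\in X$, then $x'+u'\in\hat S$. So $G_{\hat S}$ has minimal degree at least $D$.

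Finally, $m|\hat S|\le(4k+2)^n$ for $m\le2^n$. By (F2) and the trivial bound $m^*\ge1$, we get $m^*\ge D/(2n\ln(4k+2))$. $\blacksquare$

## IV. Necessary Conditions for a Good Partition

For $k\ge\sqrt n$, Proposition 2 gives only a constant lower bound. To go further, we examine a state of $\hat S$ that maximizes a random linear function $\langle y,\cdot\rangle$. Suppose that $y$ is orthogonal, or nearly orthogonal, to a whole element $U(d)$. Then the response to $d$ runs along the boundary of $\hat S$. Distinct elements give distinct directions, and a subset of a small box cannot typically be flat in many directions.

### A. Elements of Low Rank

The first condition holds for general integer inputs. Its proof uses a version, for faces of higher dimension, of the isolation lemma [11], [12]. It is a discrete relative of the theorem of Ewald, Larman, and Rogers [13] that segments on the boundary of a convex body have few directions.

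**Theorem 1.** *Let $B,k\ge1$ be integers, let $\mathcal A\subseteq\{-B,\dots,B\}$, and replace $\mathcal U$ by any subset of $\mathcal A^n$. If a partition of $\mathcal U$ has an invariant set $\hat S\subseteq S_k$, then for every integer $q\ge0$ at most*
$$2\,(4|\mathcal A|Bn^2k)^q$$
*of its elements span a space of dimension at most $q$.*

*Proof.* Let $N=4|\mathcal A|nk$, and let $y=y'-y''$ with $y',y''$ independent and uniform on $[N]^n$. The coordinates of $y$ are independent, and each takes any given value with probability at most $1/N$. Let $F(y)$ be the set of maximizers of $\langle y,\cdot\rangle$ on $\hat S$, and let $L(y)$ be the span of $F(y)-F(y)$. We claim that
$$\Pr(\dim L(y)\ge j)\le(2nk/N)^j=(2|\mathcal A|)^{-j}. \tag{5}$$

If $\dim L(y)\ge j\ge1$, then the projection of $\operatorname{conv}F(y)$ onto some set $J$ of $j$ coordinates is full-dimensional. This projection is a lattice polytope in $[-k,k]^J$, so its volume is at least $1/j!$.

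Fix $J$ and the coordinates of $y$ outside $J$. For two distinct completions $y,\tilde y$ and any $x\in F(y)$, $\tilde x\in F(\tilde y)$, we have $\langle y-\tilde y,x-\tilde x\rangle\ge0$. Hence the two projections have disjoint interiors. At most $j!(2k)^j$ completions therefore give a full-dimensional projection. Summing over $J$ bounds the probability by $\binom njj!(2k/N)^j$, which proves (5).

Suppose that $U(d)$ has rank at most $q$. For each input $u$, the number $\langle y',u\rangle$ takes at most $nBN$ values. Consider these numbers for a basis chosen from $U(d)$. By the Cauchy–Schwarz inequality, they agree for $y'$ and $y''$ with probability at least $(nBN)^{-q}$. In that event $y\perp U(d)$, and the response to $d$ at a point of $F(y)$ leads to a point of $F(y)$. So $U(d)$ meets $L(y)$.

A $j$-dimensional subspace projects injectively onto some $j$ coordinates, and thus contains at most $|\mathcal A|^j$ inputs. Since the elements are disjoint, the number $m_q$ of those with rank at most $q$ satisfies
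$$m_q(nBN)^{-q}\le\mathbb E\,|\mathcal A|^{\dim L(y)}\le\sum_{j\ge0}2^{-j}=2.\qquad\blacksquare$$

We return to $\mathcal U=\{-1,1\}^n$. No element $U(d)$ of a code is linearly independent. Otherwise some $y$ would satisfy $\langle y,u\rangle>0$ for all $u\in U(d)$, and there would be no response to $d$ at a point of $F(y)$. So elements of size at most $s$ have rank at most $s-1$. There are at most $2^n/(s+1)$ larger elements. Consequently, every $(n,m,k)$-code satisfies
$$m\le\frac{2^n}{s+1}+2\,(8n^2k)^{s-1}\qquad\text{for all integers }s\ge1. \tag{6}$$

### B. Addition of the Two Costs

Let $\tau=\pi\sqrt n/(2k)$. For $k$ somewhat below $\sqrt n$, Proposition 2 requires about $e^{\tau^2/2}$ words per message, while (6) requires about $n/\log n$. We now show that essentially the product is required.

**Theorem 2.** *There are absolute constants $\varepsilon_0\in(0,1/10]$, $c$, and $n_0$ such that, if $n\ge n_0$ and $3\le\tau\le n^{\varepsilon_0}$, every $(n,m,k)$-code satisfies*
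$$\frac{2^n}{m}\ge\frac{n\,e^{\tau^2/2}}{(\tau\ln n)^{c}}.$$

*Proof.* Put
$$P=\tau\ln n,\qquad\eta=P^{-3},\qquad a=(1-P^{-2})\tau,\qquad\varepsilon=P^{-c_0}.$$
We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $P$ whose exponent does not depend on $c_0$. We choose $c_0$ large, then $\varepsilon_0$ small, and then $n_0$ large. As $k\ge n^{0.4}$, we may thus assume that every term $\mathrm{poly}\cdot\sqrt\varepsilon$ or $\mathrm{poly}/k$ below is at most $\eta$, and that $n^{-1/4}\le\varepsilon\le\eta^6$.

Suppose, for a contradiction, that $2^n/m\le\varepsilon P^{-3}ne^{\tau^2/2}$. Then at least $m/2$ elements have size at most $s=2\varepsilon P^{-3}ne^{\tau^2/2}$. We call them *small*. Let $\hat S$ be given by (F1), and let $h(y)=\max_{x\in\hat S}\langle y,x\rangle$.

*Step 1: A random direction.* Let $v$ have density proportional to $v^{1/2}e^{-v}$ on $[\eta^2,1/\eta]$. Given $v$, draw a centered normal variable with variance $\sigma^2=1/(2v)$, and let $\psi$ be its unconditional density. Then $\eta\le\sigma\le1/\eta$, and direct integration gives $\mathbb E\sigma^2=1+O(\eta)$ and
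$$\psi(z)=(1+O(\eta))\frac2\pi\int_{\eta^2}^{1/\eta}ve^{-v(1+z^2)}\,dv\le\frac{2+O(\eta)}{\pi(1+z^2)^2}.$$
Let $w(z)=\min\{\frac\pi2(1+z^2),\eta^{-2}\}$. The truncation affects only $|z|\ge c/\eta$, so
$$\int\psi w=\pi+O(\eta),\qquad\sup\psi w^2\le\frac\pi2+O(\eta). \tag{7}$$
Both $\psi$ and $w$ are $\mathrm{poly}$-Lipschitz. Also, $\psi\le1$, $\psi$ decreases in $|z|$, and the normal tail bound gives
$$\int_{|z|}^\infty\psi\le2\psi(z)/\eta. \tag{8}$$

Let $(\sigma_j,y_j)$, $j\in[n]$, be independent copies of this construction. We measure the flatness of $\hat S$ in direction $y$ by
$$A(y)=\mathbb E_\xi\,h\big((y_j+\xi_jw(y_j)/k)_{j\in[n]}\big)-h(y),$$
where $\xi$ is uniform on $\{-1,1\}^n$. By convexity, $A\ge0$.

*Step 2: Making $y$ nearly orthogonal to a small element.* Fix a small $U(d)$. Write $z_u=\langle y,u\rangle/\sqrt n$, and set
$$W(y)=P^2e^{-a^2}\sum_{u\in U(d)}\cosh(az_u),\qquad T_d=\{y:|z_u|\le a\text{ for all }u\in U(d)\}.$$
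We have $\mathbb E\cosh(az_u)=(\mathbb Ee^{a^2\sigma^2/(2n)})^n=O(e^{a^2/2})$ and $a^2=\tau^2-O(1)$. Therefore $\mathbb EW=O(P^2se^{-\tau^2/2})\le\varepsilon n$.

Let $\Pr_d$ have density $e^{-W}/Z$ with respect to the law of $(\sigma,y)$, where $Z=\mathbb Ee^{-W}$. Jensen's inequality gives $Z\ge e^{-\varepsilon n}$, and $W$ is negatively correlated with $e^{-W}$. Hence
$$\Pr\nolimits_d(\cdot)\le e^{\varepsilon n}\Pr(\cdot),\qquad\mathbb E_dW\le\varepsilon n. \tag{9}$$

Fix $u\in U(d)$ and condition on $\sigma$. If the term of $u$ is omitted from $W$, the density of $y$ is even and log-concave. Marginals of log-concave densities are log-concave [14]. So under $\Pr_d$ the density of $z_u$ is proportional to $G(z)\exp(-P^2e^{-a^2}\cosh az)$, where $G$ is even, positive, and nonincreasing in $|z|$.

The quantity $e^{-a^2}\cosh az$ is at least $(1+a(z-a))/2$ for $z\ge a$. It is at most $1/4$ for $0\le z\le1/a$. Comparing the masses of these two ranges gives $\Pr_d(|z_u|>a)\le e^{-P^2/4}$. Consequently,
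$$\Pr\nolimits_d(y\notin T_d)\le se^{-P^2/4}\le\eta/8. \tag{10}$$

We also need to know that the reweighting hardly affects a typical single coordinate. Integration by parts, conditionally on $\sigma$, gives
$$\mathbb E_d\big[\sigma_j^2(\partial_jW)^2+y_j\partial_jW\big]=\mathbb E_d\big[\sigma_j^2\,\partial_j^2W\big].$$
We sum over $j$ and use $\langle y,\nabla W\rangle\ge0$ and $\partial_j^2W=a^2W/n$. Together with (9), this yields $\mathbb E_d\|\nabla W\|_2^2\le\eta^{-4}a^2\varepsilon n$. By the Cauchy–Schwarz inequality,
$$\sum_j\mathbb E_d|\partial_jW|\le\mathrm{poly}\cdot\sqrt\varepsilon\,n. \tag{11}$$

*Step 3: The box limits the flatness.* We show that
$$\mathbb E_dA\le\Big(\frac\pi2+O(\eta)\Big)\frac nk. \tag{12}$$
Perturb the coordinates one at a time, so that $A$ becomes a sum of $n$ expected increments. Consider the $j$-th increment. Fix all $y_i$ with $i\ne j$ and all $\xi_i$ with $i<j$. Let $g$ be $h$ as a function of its $j$-th argument, with the earlier arguments already perturbed. Let $f$ be $e^{-W(y)}$ as a function of $y_j$.

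The function $g$ is convex and $k$-Lipschitz, so $g''$ is a positive measure of mass at most $2k$. For $\delta\ge0$,
$$\frac{g(z+\delta)+g(z-\delta)}2-g(z)=\frac12\int(\delta-|\zeta-z|)_+\,g''(d\zeta).$$
Hence the integral of the $j$-th increment against $\psi f$ is at most
$$k\sup_\zeta\int\psi(z)f(z)\Big(\frac{w(z)}k-|\zeta-z|\Big)_+dz. \tag{13}$$

Put $\bar f=\int f\psi$ and $J=\int|f'|\psi$. If $F$ is the distribution function of $\psi$, then
$$f(z)-\bar f=\int_{-\infty}^zf'F-\int_z^\infty f'(1-F).$$
Between $0$ and $z$, the weight multiplying $f'$ is at most $1$, and $\psi\ge\psi(z)$. Elsewhere the weight is a tail bounded by (8). It follows that $\psi(z)f(z)\le\psi(z)\bar f+2J/\eta$.

Only points with $|z-\zeta|\le1/(\eta^2k)$ contribute to (13). At these points $\psi$ and $w$ differ from $\psi(\zeta)$ and $w(\zeta)$ by at most $\mathrm{poly}/k$. Since $\int(\delta-|z|)_+dz=\delta^2$, the bound (7) shows that (13) is at most
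$$\frac1k\Big[\Big(\frac\pi2+O(\eta)\Big)\bar f+\mathrm{poly}\cdot J\Big].$$
Averaging over the fixed variables turns $\bar f$ into $Z$ and $J$ into $Z\,\mathbb E_d|\partial_jW|$. Dividing by $Z$, summing over $j$, and applying (11) proves (12).

*Step 4: Invariance forces more flatness.* Let $\Omega$ be the set of $y$ satisfying two conditions:

- $A(y)$ is at most $1+\eta$ times the right side of (12);
- $\sum_jw(y_j)\ge(\int\psi w-\eta)n$.

This set does not depend on $d$. By Markov's inequality, the first condition has $\Pr_d$-probability at least $\eta/2$. By Hoeffding's inequality and (9), the second fails with $\Pr_d$-probability at most $e^{\varepsilon n-2\eta^6n}\le\eta/8$. With (10) and (9), we obtain $\Pr(\Omega\cap T_d)\ge\eta e^{-\varepsilon n}/4$ for every small $U(d)$.

Some $y\in\Omega$ therefore lies in $T_d$ for at least $m\eta e^{-\varepsilon n}/8$ values of $d$. This number is at least $2^ne^{-2\varepsilon n}$, since $m\ge2^n/(ne^{\tau^2/2})$ and $\varepsilon n\ge n^{3/4}$. Choose $x\in\hat S$ with $\langle y,x\rangle=h(y)$. The responses at $x$ to these messages form a set $Q\subseteq\mathcal U$ of density at least $e^{-2\varepsilon n}$ such that
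$$x+u\in\hat S\quad\text{and}\quad\langle y,u\rangle\ge-a\sqrt n\qquad\text{for all }u\in Q.$$

Let $u(\xi)$ be a word of $Q$ nearest to $\xi$ in Hamming distance, and let $\bar D$ be the mean of that distance. By the bounded differences inequality [15], the distance is zero with probability at most $e^{-2\bar D^2/n}$. So $\bar D\le\sqrt\varepsilon\,n$. Testing $h$ with the point $x+u(\xi)$ in the definition of $A$ gives
$$A(y)\ge-a\sqrt n+\frac1k\Big(\sum_jw(y_j)-2\eta^{-2}\bar D\Big)\ge\Big(\frac\pi2+\frac{\pi}{2P^2}-O(\eta)\Big)\frac nk.$$
On the other hand, $A(y)\le(\pi/2+O(\eta))n/k$ because $y\in\Omega$. Since $\eta=P^{-3}$ and $P$ is large, this is a contradiction. The theorem follows with $c=c_0+3$. $\blacksquare$

## V. Encoding Algorithm

We now construct codes that match (6). As in guided scrambling [16], the words of a message differ by a fixed group of masks. Our masks come from the simplex code. They allow $r$ bits to act on $2^r-1$ blocks, compared with $r$ blocks in Example 1.

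Let $b=2^r-1\le n$ and $\ell=\lceil n/b\rceil$. Split the coordinates into $b$ nonempty blocks of size at most $\ell$, indexed by the nonzero vectors $g\in\mathbb F_2^r$. Let $\mathcal V$ consist of all vectors that have entries $\pm1$ on one block and vanish elsewhere. These vectors span $\mathbb R^n$. Every word is a sum $u=\sum_gv_g$ of its *components* $v_g\in\mathcal V$. We place $u$ in the element
$$\Big\{\sum_g(-1)^{g\cdot q}v_g:\ q\in\mathbb F_2^r\Big\}. \tag{14}$$
These sets are the orbits of a free group action, so there are $2^{n-r}$ of them. To decode, apply the unique mask that makes the first entries of the $r$ blocks indexed by unit vectors positive, and delete these entries.

The signs of the blocks can no longer be chosen separately, so correcting one block disturbs others. We control this effect with a hyperbolic cosine potential, a device used for balancing games by Spencer [3].

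**Algorithm 1.** Let $\lambda=1/(2b)$ and $\Psi(\omega)=\lambda^{-1}\sum_{v\in\mathcal V}\cosh(\lambda\omega_v)$ for $\omega\in\mathbb R^{\mathcal V}$. At state $x$, let $\omega(x)$ minimize $\Psi$ subject to $\sum_v\omega_vv=x$. Let $y(x)\in\mathbb R^n$ be the Lagrange multiplier, so that
$$\sinh(\lambda\omega_v(x))=\langle y(x),v\rangle\qquad\text{for all }v\in\mathcal V. \tag{15}$$
Given a message $d$, send a word $u\in U(d)$ that minimizes $\langle y(x),u\rangle$.

The convex program has at most $b2^\ell$ variables, which is polynomial in $n$ when $b\ge n/\log n$.

The potential can increase at arbitrarily large states, because $y(x)$ may be orthogonal to $U(d)$. The same difficulty arises in the perceptron cycling theorem [17] and in greedy vector balancing [18], where arguments by dimension give bounds that are at least exponential. We also argue by dimension. Here, however, the exponential loss affects the potential, and the RDS depends only on its logarithm.

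**Theorem 3.** *Let $n\ge2$ and $1\le b=2^r-1\le n$. With partition (14), Algorithm 1 ensures that*
$$\|x(t)\|_\infty=O\big(2^{n/b}\,n^2\log n\big)$$
*for all $t$ and all message sequences.*

*Proof.* Let $\Phi(x)=\Psi(\omega(x))$. Every coefficient satisfies $|\omega_v(x)|\le2b\ln\Phi(x)$, and so
$$\|x\|_\infty\le2^{\ell+1}b\ln\Phi(x). \tag{16}$$
Since $b\ell\le2n$, it suffices to prove that $\ln\Phi(x(t))=O(n\ell\log n)$.

Consider one step from $x$, in which $u=\sum_gv_g$ is sent. Let $T=\max_g|\langle y(x),v_g\rangle|$. For uniform $q$, the signs $(-1)^{g\cdot q}$ are unbiased and pairwise independent. Condition on the favorable sign for a block attaining $T$. The average of $\langle y(x),\cdot\rangle$ over the corresponding words of (14) is $-T$. Hence $\langle y(x),u\rangle\le-T$.

Obtain $\omega'$ from $\omega(x)$ by adding $1$ to the coefficient of each $v_g$, so that $\omega'$ represents $x+u$. We apply the addition formula for $\cosh$ and (15), along with $\sinh\lambda\ge\lambda$, $\cosh\lambda-1\le\lambda^2$, and $\cosh\le1+|\sinh|$. This gives
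$$\Psi(\omega')-\Phi(x)\le-T+b\lambda(1+T)=\frac{1-T}2. \tag{17}$$

It is enough to bound $M=\Phi(x(t_0))$ at a time $t_0$ for which $\Phi(x(t))\le M$ whenever $t\le t_0$. Put $y=y(x(t_0))$ and $\omega^*=\omega(x(t_0))$. List the components of $u(t_0-1),u(t_0-2),\dots,u(0)$ in this order, and retain those that are not in the span of their predecessors. Call the retained vectors $v^1,v^2,\dots$. There are at most $n$ of them.

For $t\le t_0$, expand $x(t_0)-x(t)$ in these vectors. By (16) and Cramer's rule within each block, the absolute values of the coefficients sum to at most
$$K=n\,\ell!\,2^{\ell+2}\,b\ln M.$$
Let $f_0=1$ and $f_i=\max\{f_{i-1},|\langle y,v^i\rangle|\}$. We claim that
$$f_i\le52Kf_{i-1}. \tag{18}$$

Suppose that $v^i$ was retained from $u(t)$, and let $T$ and $\omega'$ refer to that step. The vector $x(t_0)-x(t+1)$ lies in the span of $v^1,\dots,v^{i-1}$. By (15),
$$|\langle\nabla\Psi(\omega^*),\omega'-\omega^*\rangle|=|\langle y,x(t+1)-x(t_0)\rangle|\le Kf_{i-1}.$$
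Define $\Delta=\Psi(\omega')-\Psi(\omega^*)-\langle\nabla\Psi(\omega^*),\omega'-\omega^*\rangle$. From (17) and $\Phi(x(t))\le M$,
$$\Delta+T/2\le1/2+Kf_{i-1}. \tag{19}$$

By Taylor's formula, $\lambda\Delta=\sum_vD(\lambda\omega'_v,\lambda\omega^*_v)$, where $D(\alpha,\beta)\ge0$ is the integral of $|z-\alpha|\cosh z$ over the interval between $\alpha$ and $\beta$. We have
$$\cosh\beta\le e^2\cosh\alpha+eD(\alpha,\beta).$$
For $|\alpha-\beta|\le2$ the first term suffices. Otherwise, the unit subinterval ending at $\beta$ contributes at least $e^{-1}\cosh\beta$ to $D(\alpha,\beta)$.

Apply this inequality to the coefficient of $v=v^i$. Since $\cosh(\lambda\omega'_v)\le e^{1/2}(1+T)$, we obtain from (19) that
$$|\langle y,v^i\rangle|\le\cosh(\lambda\omega^*_v)\le13(1+T)+2\Delta\le26+26Kf_{i-1}.$$
This proves (18).

Finally, convexity gives $M\le\Psi(0)+\langle y,x(t_0)\rangle\le K+K(52K)^n$. Hence
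$$\ln M\le(n+1)\big(O(\ell\log n)+\ln\ln M\big),$$
which implies $\ln M=O(n\ell\log n)$. $\blacksquare$

## VI. The Trade-off

We can now answer the MRP and the MSP. Let
$$R(n,k)=n\gamma_k+\log\Big(1+\frac n{\log k}\Big).$$

**Theorem 4.** *There is an absolute constant $c$ such that, for all $n\ge1$ and $k\ge2$,*
$$|\rho(n,k)-R(n,k)|\le c\log(2+R(n,k)).$$
*If in addition $k\ge n^3$, then $|\rho(n,k)-\log(1+n/\log k)|\le c$.*

*Proof.* Both $\rho$ and $R$ are bounded for bounded $n$, uniformly in $k$. We may thus assume that $n$ is large. For the lower bound, we distinguish three ranges of $\tau=\pi\sqrt n/(2k)$.

(i) Let $\tau\le3$. Apply (6) with $s=1+\lfloor n/(2\log(8n^2k))\rfloor$. Its second term is at most $2^{n/2+1}\le2^n/(s+1)$, so $\rho\ge\log(s+1)-1$. In this range $\log(8n^2k)=O(\log k)$ and $n\gamma_k=O(1)$. Hence $\rho\ge R-O(1)$.

(ii) Let $3\le\tau\le n^{\varepsilon_0}$. Then $k\ge n^{0.4}$, and Proposition 1 gives $n\gamma_k\ln2=\tau^2/2+O(1)$. By Theorem 2, $\rho\ge n\gamma_k+\log n-O(\log(\tau\ln n))$. Since $R\ge c(\tau^2+\log n)$, this is at least $R-O(\log R)$.

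(iii) Let $\tau\ge n^{\varepsilon_0}$. Then $R\ge c\tau^2$, so $\log n=O(\log R)$. Proposition 2 gives $\rho\ge R-O(\log R)$.

For the upper bound, first let $k<n^3$. Then $R\ge\log(n/(3\log n))$, so $\log\log k=O(\log R)$. Proposition 3 gives $\rho\le R+O(\log R)$.

Now let $k\ge n^3$, and take the least $r\ge1$ with $b=2^r-1\ge4n/\log k$. Then $2^r\le2(1+4n/\log k)$, and in particular $b\le n$. Theorem 3 gives a code with RDS at most $ck^{1/4}n^2\log n\le k$. Thus $\rho\le r\le\log(1+n/\log k)+3$. Together with (i), this also proves the last claim. $\blacksquare$

**Theorem 5.** *There is an absolute constant $c$ such that, for all integers $n\ge2$ and $r\ge1$ with $2^r-1\le n$,*
$$\frac{2^{n/(2^r-1)}}{96\,n^2}\ \le\ \kappa(n,r)\ \le\ c\,n^2\log n\cdot2^{n/(2^r-1)}.$$

*Proof.* The upper bound is Theorem 3. For the lower bound, (6) with $s=2^r$ and $m=2^n/s$ gives $2^n\le2s(s+1)(8n^2k)^{s-1}$. It remains to note that $2s(s+1)\le12^{s-1}$ for $s\ge2$. $\blacksquare$

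We can also express Theorem 4 in terms of word length, as the question was put in [1].

**Corollary 1.** *Let $m\ge2$, $k\ge2$, and $L=\log m$. The least $n$ for which an $(n,m,k)$-code exists is*
$$\frac{L+\log(1+L/\log k)}{C_k}+O\big(\log(2+R(L,k))\big).$$

*Proof.* Denote this least value by $n^*$. Every element of the partition has at least two words, so $n^*\ge L+1$. Since $C_k\ge C_2>0$, Theorem 4 gives $n^*=O(L)$. Hence, for $n\in\{n^*-1,n^*\}$,
$$n-\rho(n,k)=nC_k-\log(1+L/\log k)+O(\log(2+R(L,k))).$$
The left side is at least $L$ for $n=n^*$ and less than $L$ for $n=n^*-1$. $\blacksquare$

## VII. Examples

### A. The Smallest Nontrivial Safe Set

Let $k=2$, the case treated in [1]. By concavity, the optimal $p$ in (2) can be taken symmetric. If the two edges at $0$ have total probability $q$, then $H_0=q$ and $H_1$ is the binary entropy of $q$. So $C_2=0.7729\ldots$ is the positive fixed point of the binary entropy function. The same constant occurs for write-once memories [19]. By Corollary 1, the optimal word length is
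$$\frac{\log m}{C_2}+O(\log\log m),\qquad\frac1{C_2}=1.2938\ldots,$$
as $m\to\infty$, in place of the earlier bound $(2+o(1))\log m$.

### B. The Cost of a Fixed Partition

Let $k=\lceil\sqrt n\rceil$. The proof of Proposition 3 gives a set $\hat S\ni0$ of minimal degree $\Omega(2^n)$. The necessary degree condition of [1] therefore permits $\Omega(2^n)$ messages. However, (6) permits only $O(2^n\log n/n)$. Since $\ln(m|\hat S|)=O(n\log n)$, the logarithmic factor in (F2) is unavoidable for this system, up to a factor $O(\log^2n)$.

If instead $k\sim\beta\sqrt{n/\ln n}$ for a fixed $\beta>0$, both costs are visible in the leading term:
$$\rho(n,k)\sim\Big(1+\frac{\pi^2}{8\beta^2}\Big)\log n.$$

### C. Two Redundant Bits

We return to Example 1. Two polarity bits give an RDS of order $2^{n/2}$. Partition (14) instead uses three blocks, with sign patterns $(+,+,+)$, $(+,-,-)$, $(-,+,-)$, and $(-,-,+)$. It gives $2^{n/3}$ up to a polynomial factor, and by Theorem 5 no partition has a smaller exponent. With three and four bits, the optimal orders are $2^{n/7}$ and $2^{n/15}$.

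## VIII. Conclusion and Future Work

For binary words, block decoding, and encoding without look-ahead, we determined the least redundancy at every RDS bound $k\ge2$, with an error logarithmic in the redundancy itself. For $r$ redundant bits with $1\le2^r-1\le n$, we determined the least RDS bound up to a polynomial factor. The results show that the gap between the degree conditions of [1] reflects an actual cost of fixing the partition in advance. Once $k\ge\sqrt n$, enlarging the safe set lowers this cost only through a term $\log\log k$.

Several questions remain. We have not determined the redundancy within $O(1)$ bits throughout the range $k<n^3$, nor the polynomial factor in Theorem 5. The codes of Proposition 3 rely on (F2), and we do not give efficient encoders for them. Finally, Theorem 1 applies to all bounded integer input sets, whereas Algorithm 1 uses the product structure of the cube. It would be useful to know which other input sets attain the same bound, and how the trade-off changes in the presence of drift.

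## References

[1] M. Bucić, M. Ornik, and U. Topcu, "Graph-based controller synthesis for safety-constrained, resilient systems," arXiv:1808.04276, 2018.

[2] G. D. Cohen and S. Litsyn, "DC-constrained error-correcting codes with small running digital sum," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[3] J. Spencer, "Balancing games," *J. Combin. Theory Ser. B*, vol. 23, 1977.

[4] I. Bárány, "On a class of balancing games," *J. Combin. Theory Ser. A*, vol. 26, 1979.

[5] S. Halevy and R. M. Roth, "Parallel constrained coding with application to two-dimensional constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[6] I. Tal, T. Etzion, and R. M. Roth, "On row-by-row coding for 2-D constraints," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[7] D. E. Knuth, "Efficient balanced codes," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[8] N. Alon, E. E. Bergmann, D. Coppersmith, and A. M. Odlyzko, "Balancing sets of vectors," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

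[9] I. Bárány and J. Lim, "Balancing games on unbounded sets," arXiv:2512.03273, 2025.

[10] T. M. Chien, "Upper bound on the efficiency of dc-constrained codes," *Bell Syst. Tech. J.*, vol. 49, 1970.

[11] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, 1987.

[12] A. R. Klivans and D. A. Spielman, "Randomness efficient identity testing of multivariate polynomials," in *Proc. STOC*, 2001.

[13] G. Ewald, D. G. Larman, and C. A. Rogers, "The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space," *Mathematika*, vol. 17, 1970.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[15] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.

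[16] I. J. Fair, W. D. Grover, W. A. Krzymien, and R. I. MacDonald, "Guided scrambling: A new line coding technique for high bit rate fiber optic transmission systems," *IEEE Trans. Commun.*, vol. 39, 1991.

[17] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, vol. 26, 1970.

[18] W. Czerwiński, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, and Ł. Orlikowski, "Greedy vector balancing," arXiv:2606.17991, 2026.

[19] R. L. Rivest and A. Shamir, "How to reuse a 'write-once' memory," *Information and Control*, vol. 55, 1982.
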